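# Which Flow Does a GFlowNet Learn? Entropy Collapse in Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward function is compatible with many flows, and training a Generative Flow Network (GFlowNet) selects one of them. It has been claimed that flow matching with exponentially parameterized edge flows selects the flow of maximum entropy. We prove that in tabular models the opposite typically happens.

For the squared-difference loss we identify the limit of training on every directed acyclic graph, and show that random initialization makes its backward policy nearly deterministic wherever the flow must grow by a large factor. On standard set and string environments this gives a sharp phase transition. For sets of size $L$ with average reward at least one, the learned construction order has entropy $O(\log^2L)$, while the maximum is $\log L!$. For the usual logarithmic loss, training converges to an explicit tree in the limit of large rewards. On set generation, every balance objective whose two policies come from one table of edge flows loses asymptotically at least half of the entropy, whatever the sampling scheme. By contrast, trajectory balance with separate policy tables can be led arbitrarily close to any positive valid flow when its partition function is initialized far from the truth.

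## 1 Introduction

GFlowNets [1, 2] build an object step by step and are trained to output it with probability proportional to its reward. An object can usually be built along many trajectories. The reward fixes the total flow into the object but not its division among these trajectories, so the zero-loss solutions form a polytope. The point that training selects determines which partial objects the sampler visits and which of them receive credit for the reward.

Recent theory has concentrated on whether training reaches this polytope. Hu et al. [3] bound sampling error by the balance loss and derive rates for stochastic training. Brunswic [4] proves global convergence with a frozen backward policy. Another line of work selects a flow by design, through a maximum-entropy backward policy [5, 6], a separate backward objective [7], an entropy penalty [8], or a penalty on total flow [9].

Much less is known about the flow that training selects on its own. Shen et al. [10] state as an open question whether GFlowNets prefer some flows to others, and find rich-get-richer behavior in an urn model that updates trajectory weights directly. Yu [11] treats training as the solution of an underdetermined linear system. Theorem 6 of that paper asserts that flow matching with exponential parameterization implicitly maximizes entropy. Its argument is that the entropy maximizer has exponential form. Every positive flow has that form, however, so the argument does not identify the limit.

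This paper analyzes the gradient dynamics themselves. We disprove the maximum-entropy assertion, answer the question of [10] for tabular flow matching with the loss used in [11], and extend the collapse to other objectives. The main finding is that training amplifies small differences in the initialization until most steps of an object's construction are fixed. No unusual reward is needed, since flows near the initial state must grow by a factor comparable to the number of objects.

## 2 Preliminary

**Definition 1 (Flow Network).** Let $G=(S,E)$ be a finite directed acyclic graph (DAG), with parallel edges allowed.

- Every state is reachable from the initial state $s_0$, and the terminal states $S_T\not\ni s_0$ are the sinks.
- The reward is $R:S_T\to(0,\infty)$, and $Z=\sum_xR(x)$.
- A trajectory is a path from $s_0$ to $S_T$. The maximal trajectory length is $L$, and $d\ge2$ bounds the in-degrees.

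For $F\in\mathbb R_{\ge0}^E$, let $I(s)$ and $O(s)$ be the total flow into and out of $s$, with the convention $O(x)=R(x)$ on $S_T$. The induced policies on an edge $e=(u,v)$ are
$$P_F(e)=F_e/O(u),\qquad P_B(e)=F_e/I(v).$$

**Definition 2 (Valid Flow and Entropy).** $F$ is *valid* if $I(s)=O(s)$ for all $s\ne s_0$. We write this linear system as $\mathbf AF=\mathbf b$, with $\mathbf AF-\mathbf b=I-O$. Its nonnegative solutions form a compact polytope $\mathcal P$ that contains positive vectors. For $F\in\mathcal P$ put $F(s)=O(s)$. A trajectory $\tau$ ending at $x$ has probability
$$\prod_{e\in\tau}P_F(e)=\frac{R(x)}Z\prod_{e\in\tau}P_B(e),$$
and an edge $e$ is used with probability $F_e/Z$ [2]. We write $H(F)$ for the conditional entropy of $\tau$ given $x$.

The law of $x$ is the same throughout $\mathcal P$, so maximizing $H$ is the same as maximizing the entropy of $\tau$.

Except in Section 3.4, the model is $F_e=\exp(w_e)$ with one parameter per edge. Given sampling weights $\rho_s\in[0,1]$, the two flow matching (FM) losses are
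$$\mathcal L_{\rm FM}=\frac12\sum_{s\ne s_0}\rho_s\,(I(s)-O(s))^2,\qquad 
\mathcal L_{\log}=\frac12\sum_{s\ne s_0}\rho_s\Big(\log\frac{I(s)}{O(s)}\Big)^2 .$$
The first is the loss of [11] and one of the stable losses of [12]. The second is the loss of [1] without its smoothing constant. Training means the gradient flow $\dot w=-\nabla\mathcal L$ unless stated otherwise. As in practice, the sampling weights are not differentiated. Products and quotients of vectors are coordinatewise, and
$$c_e=1/F_e(0).$$

**Definition 3 (Edge-Flow Objective).** An *edge-flow objective* is a continuously differentiable loss that depends on $w$ only through the inflows and outflows. It may also depend on time, sampling weights, and other trained parameters.

This class contains both FM losses and their smoothed versions. Since $P_F(e)/P_B(e)=I(v)/O(u)$, it also contains detailed balance [2], trajectory balance (TB) [13], and subtrajectory balance [14] whenever both policies are induced by $F$.

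**Proposition 1 (Conservation Law).** *Under any edge-flow objective there are functions $\alpha_u(t),\beta_v(t)$, vanishing at $t=0$, such that*
$$1/F_e(t)=c_e+\alpha_u(t)+\beta_v(t)\qquad\text{for every }e=(u,v).\tag{1}$$

Indeed, the chain rule gives $\frac{d}{dt}(1/F_e)=-\dot w_e/F_e=\partial\mathcal L/\partial O(u)+\partial\mathcal L/\partial I(v)$.

**Definition 4 (Expanding Network).** $G$ is *expanding* if the following hold.

- The states form layers $S_0=\{s_0\},S_1,\dots,S_L=S_T$, and the edges form sets $E_j$ leading from $S_{j-1}$ to $S_j$.
- All states of $S_j$ have the same in-degree $d_j$ and the same out-degree.
- $|E_{j+1}|\ge2|E_j|$ for all $j<L$.

On such a network $\max_{\mathcal P}H=\sum_j\log d_j$, attained by the uniform backward policy. Two standard environments are expanding.

- **Sets.** Build an $L$-subset of $n\ge3L$ items, one item at a time. Here $d_j=j$, $|E_j|=j\binom nj$, and $\max H=\log L!$.
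- **Strings.** Build a string of length $L$ over $m\ge2$ letters by prepending or appending, with the two actions counted as distinct edges. Here $d_j=2$, $|E_j|=2m^j$, and $\max H=L\log2$.

## 3 Main Theory

We first identify the limit of training with $\mathcal L_{\rm FM}$. Theorems 2 and 3, the central results, then determine how much entropy that limit retains. We next treat the logarithmic loss and general edge-flow objectives, and finally separate policy tables.

### 3.1 Implicit Regularization

For $c\in\mathbb R^E$ define
$$F^c=\operatorname*{argmin}_{F\in\mathcal P,\ F>0}\ \sum_{e}\big(c_eF_e-\log F_e\big).\tag{2}$$

Gradient flow in exponential coordinates is known to be mirror flow for the Burg entropy [15]. A mirror flow that solves a linear system is known to select a Bregman projection [16, 17]. The formula below is an instance of these two facts. The theorem also supplies convergence under adaptive sampling and for stochastic gradient descent (SGD).

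**Theorem 1 (Implicit Regularizer of FM).** *Fix any DAG, reward, and initialization, and train with $\mathcal L_{\rm FM}$.*

1. *Let $\rho(t,w)$ be continuous and locally Lipschitz in $w$. Suppose its entries are bounded away from zero on each compact set of $w$, uniformly in $t$. Then gradient flow converges to $F^c$.*
2. *Run SGD with step size $\eta$ and arbitrary minibatch weights in $[0,1]$. Suppose that, for some $B$ and $\rho_0>0$, infinitely many blocks of $B$ consecutive steps give each state $s\neq s_0$ weight at least $\rho_0$ at least once. If $\eta\le\eta_0$, the iterates converge to a valid flow within $C\eta$ of $F^c$. The constants $\eta_0>0$ and $C$ depend only on $G$, $R$, and the initialization.*

*On-policy sampling satisfies the first hypothesis, and almost surely the second.*

The proof is in Appendix A. Two consequences are immediate.

- The sampling distribution has no effect on the limit of gradient flow. The order of the samples, whose influence is discussed in [11, Proposition 2], moves the limit of SGD by only $O(\eta)$.
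- Problem (2) is a minimum-cost flow problem with a logarithmic barrier. Its optimality condition gives $c\cdot(F^c-F')\le|E|$ for all $F'\in\mathcal P$. With edge lengths $c_e$, a sampled trajectory is therefore on average within $|E|/Z$ of the shortest path to its endpoint.

### 3.2 Entropy Collapse

Being nearly shortest does not by itself force low entropy. There are exponentially many paths, near-ties occur, and the flow could concentrate on them. The next theorem excludes this on every DAG.

Let $U\subseteq S$ contain $s_0$ and all parents of its members, and let $E_U$ be the set of edges inside $U$. Sample a trajectory from $F^c$. Let $v$ be its last state in $U$, and let $\pi$ be its part from $s_0$ to $v$. Resample a path $\pi'$ from $s_0$ to $v$ by running $P_B$ from $v$ with fresh randomness.

**Theorem 2 (Path Localization).** *Let the $w_e(0)$ be independent Gaussians with arbitrary means and variance $\sigma^2>0$. Put $M_U=\mathbb E\sum_{e\in E_U}F_e(0)$. For every DAG and reward, over the initialization and the sampling,*
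$$\Pr(\pi\ne\pi')\le2\left(\frac{L\sqrt{2\log d}}{\sigma}\cdot\frac{M_U}{Z}\right)^{1/2}.$$

Thus, in any initial region whose starting mass is small compared with the total reward, the last state almost determines the path that led to it. On expanding networks the location of this threshold is sharp.

**Theorem 3 (Entropy Phase Transition).** *Let $G$ be expanding, and let the $w_e(0)$ be independent $\mathcal N(0,\sigma^2)$ with $0<\sigma\le1$. Let $j^*$ be the largest $j$ with $|E_j|\le Z$, or $0$ if there is none. Put $\Delta=\log d\cdot\log(Ld/\sigma)$. There is a universal constant $C$ such that, for every reward,*
$$\mathbb E\,H(F^c)\le\sum_{j>j^*}\log d_j+C\Delta .$$
*If the reward is constant, then also*
$$\mathbb E\,H(F^c)\ge\sum_{j>j^*}\log d_j-C\Delta .$$
*In particular, if the average reward is at least one, then $\mathbb E\,H(F^c)=O(\Delta)$.*

Both proofs are in Appendix B. For fixed $\sigma$ and average reward at least one, the comparison is as follows.

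| Environment | Maximum entropy | Expected learned entropy |
|---|---|---|
| Sets | $\log L!$ | $O(\log^2L)$ |
| Strings | $L\log2$ | $O(\log L)$ |

We draw three conclusions.

- Theorem 6 of [11] is false. That paper measures entropy by $-\sum_e(F_e/Z)\log(F_e/Z)$. For constant rewards on an expanding network, this quantity and $H$ have the same maximizer, the flow that is uniform on each layer. Theorem 3 refutes the assertion under either definition.
- Very little randomness is needed. In both environments the learned entropy is $o(\max H)$ even for $\sigma=\exp(-o(L))$.
- Rescaling the reward leaves the target distribution unchanged but moves $j^*$. Scaling rewards up, which [11] suggests for robustness, freezes more layers.

The terminal distribution is exactly $R/Z$ in all these results. What collapses is the set of ways in which each object is built.

### 3.3 Logarithmic and General Objectives

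For $\mathcal L_{\rm FM}$, the potentials in (1) satisfy $\alpha_s=-\beta_s$ at interior states. This fails for $\mathcal L_{\log}$, so the argument behind (2) does not apply. A direct analysis shows that the flow still collapses, onto a tree chosen by a different rule.

Suppose each $v\ne s_0$ has a unique incoming edge $e(v)$ of largest initial flow. This holds almost surely if the initialization has a density. The *greedy tree* is the union of the paths obtained by following these edges backward from the terminal states.

**Theorem 4 (Collapse of Logarithmic FM).** *Fix any DAG, a reward $R$, constant weights $\rho_s>0$, and an initialization as above. There are $B$ and $K_0$ such that the following holds for all $K\ge K_0$. Gradient flow on $\mathcal L_{\log}$ with reward $\exp(K)R$ converges to a valid flow, and*
$$F_e(t)\le B\qquad\text{for all }t\ge0\text{ and all }e\text{ outside the greedy tree}.$$
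*Hence the limiting sampler leaves the greedy tree with probability $O(\exp(-K))$.*

Since $\mathcal L_{\log}$ depends only on ratios, this is equivalently the limit of small initial flows.

The next result needs no rescaling and covers all edge-flow objectives at once.

**Theorem 5 (Entropy Loss for Every Edge-Flow Objective).** *Fix $a>0$. Consider set generation with $L\ge2$, $n\ge3L$, and $1\le R\le\exp(aL)$. Let the $w_e(0)$ be independent $\mathcal N(0,\sigma^2)$ with $L^{-a}\le\sigma\le1$. With probability at least $1-1/L$, the following holds simultaneously for all edge-flow objectives and all sampling schemes. Every valid flow $F$ that is a limit point of training satisfies*
$$H(F)\le\frac{\log L}{\log n+\log L}\,L\log L+C_aL,$$
*where $C_a$ depends only on $a$.*

The proofs are in Appendix C. As $L\to\infty$, the retained fraction of $\max H$ is at most $1/2+o(1)$. It tends to zero if $\log n/\log L\to\infty$. Within this class, no choice of loss, replay buffer, or exploration strategy restores maximum entropy, even if the choice is made after seeing the initialization.

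### 3.4 Separate Policies

The preceding results use the fact that both policies come from one table. Now let $P_F$ and $P_B$ be softmax policies with independent tables of logits $\theta$ and $\phi$. Let $\zeta=\log(\widehat Z/Z)$, where $\log\widehat Z$ is trained. Put
$$P_\theta(\tau)=\prod_{e\in\tau}P_F(e),\qquad Q_\phi(\tau)=\frac{R(x)}Z\prod_{e\in\tau}P_B(e),\qquad \delta(\tau)=\zeta+\log\frac{P_\theta(\tau)}{Q_\phi(\tau)} .$$
TB training with sampling schedule $\mu_t$ is the gradient flow of $\frac12\sum_\tau\mu_t(\tau)\delta(\tau)^2$ in $(\zeta,\theta,\phi)$.

**Theorem 6 (TB Can Approach Any Flow).** *Fix any DAG, reward, initial logits, positive valid flow $F^*$, and $\epsilon>0$. If $|\zeta(0)|$ is sufficiently large, there is a piecewise continuous schedule $\mu_t$ under which TB converges to zero loss, with limiting flow within $\epsilon$ of $F^*$. If $\zeta(0)>0$, the schedule is nearly on-policy:*
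$$\big|\log\mu_t(\tau)-\log P_{\theta(t)}(\tau)\big|\le\epsilon\qquad\text{for all }t\text{ and }\tau .$$
*If $\zeta(0)<0$, the same bound holds with $Q_{\phi(t)}$ in place of $P_{\theta(t)}$.*

The proof is in Appendix D. That an error in $\log\widehat Z$ can misdirect the policy gradients was observed in [18]. Theorem 6 shows how far the effect can go. Large rewards force logarithmic FM onto one tree, while they allow the sampling schedule to lead TB anywhere in $\mathcal P$. No regularizer that ignores the schedule can describe the limits of TB in general.

## 4 Limitations and Future Work

The results have the following limitations.

- **Parameterization.** All models are tabular. Shared neural network weights and adaptive optimizers generally break (1), and we make no claim about them.
- **Step size.** Only Theorem 1 treats discrete steps, and its constants depend on the instance. The other theorems concern gradient flow.
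- **Logarithmic loss.** Theorem 4 assumes fixed sampling weights, and our $K_0$ grows quickly with $L$. At ordinary reward scales we prove only the partial collapse of Theorem 5.
- **Designed schedules.** The schedule in Theorem 6 is built from $F^*$. The theorem does not identify the limit of exactly on-policy TB.

Two questions seem most useful to pursue.

- **Full collapse at ordinary scales.** Does the upper bound of Theorem 3 hold for $\mathcal L_{\log}$?
- **Generalization.** Low backward entropy is deliberately encouraged in [8] and deliberately avoided in [6]. It remains to understand when an order chosen by the initialization helps or harms a model with shared parameters.

## 5 Conclusion

With tabular exponential edge flows, squared-difference flow matching solves a minimum-cost flow problem with a logarithmic barrier, and the initialization sets the costs. On standard environments its solution keeps almost none of the available entropy over construction orders. The logarithmic loss collapses at large rewards, and on set generation every edge-flow objective loses a constant fraction of the entropy. Separate policy tables leave the outcome dependent on sampling. Applications that need a maximum-entropy flow should therefore impose it explicitly.

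## Appendix A. Proofs of Implicit Regularization

The objective in (2) is strictly convex and tends to infinity as any coordinate tends to zero. Hence $F^c$ exists and is the unique positive valid flow with
$$1/F^c-c\in\operatorname{range}(\mathbf A^\top).\tag{3}$$
The Hessian is positive definite, so $c\mapsto F^c$ is smooth by the implicit function theorem.

**Proof of Theorem 1.** We use the monotonicity argument familiar from Bregman projections [19]. Write $r=\mathbf AF-\mathbf b$ and $D=\sum_s\rho_sr_s^2$. Then $\nabla\mathcal L_{\rm FM}=F\,\mathbf A^\top(\rho r)$. For a positive valid flow $F'$, let
$$V_{F'}(w)=\sum_e\big(F'_e\exp(-w_e)+w_e\big).$$
This function has compact sublevel sets and the unique minimizer $\log F'$. Its gradient is $1-F'/F$, so
$$\langle\nabla V_{F'},\nabla\mathcal L_{\rm FM}\rangle=\langle\mathbf A(F-F'),\rho r\rangle=D.\tag{4}$$
Let $\mathcal K$ be the sublevel set of $V_{F^c}$ through $w(0)$.

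*Gradient flow.* By (4), $w$ stays in $\mathcal K$, exists for all time, and satisfies $\int_0^\infty D\,dt<\infty$. The weights are bounded below on $\mathcal K$, so some limit point has $r=0$. Since $\frac d{dt}(1/F)=\mathbf A^\top(\rho r)$, this limit point satisfies (3) and equals $F^c$. The nonincreasing function $V_{F^c}(w(t))$ therefore tends to its minimum, which gives $F(t)\to F^c$.

*SGD.* A step from $w^k\in\mathcal K$ satisfies $\|w^{k+1}-w^k\|^2\le C\eta^2D_k$, and $D_k$ is bounded. The Hessians of $V_{F'}$ are bounded on a neighborhood of $\mathcal K$, uniformly over valid $F'$. For small $\eta$, Taylor's theorem and (4) give
$$V_{F'}(w^{k+1})\le V_{F'}(w^k)-\eta D_k/2\qquad\text{for every positive valid }F'.$$
So all iterates stay in $\mathcal K$, whatever the weights, and $\sum_k\eta D_k\le C$.

In particular, $D_k$ and the step lengths tend to zero. Along the blocks in the hypothesis, every residual therefore tends to zero. Thus some limit point $F^\infty$ is positive and valid. Monotonicity of $V_{F^\infty}$ shows that the whole sequence converges to it.

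Next,
$$1/F^{k+1}-1/F^k=\eta\mathbf A^\top(\rho^kr^k)+O(\eta^2D_k).$$
Summing shows that $F^\infty$ satisfies (3) for some $\tilde c$ with $\|\tilde c-c\|\le C\eta$. Hence $F^\infty=F^{\tilde c}=F^c+O(\eta)$.

*On-policy sampling.* Every trajectory has probability bounded below on a compact set of $w$. This gives the first hypothesis. For SGD with trajectory minibatches of fixed size, each block of $|S|$ steps visits all states with conditional probability bounded below. The conditional Borel–Cantelli lemma gives the second hypothesis. ∎

## Appendix B. Proofs of Entropy Collapse

Controlling the overlap of two paths by Gaussian integration by parts is a technique from directed polymers [20], and the conclusion resembles the isolation lemma [21]. Our path law is not the Gibbs measure of the initial weights. We connect the derivative to the overlap through a projection onto circulations instead.

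**Proof of Theorem 2.** Write $F=F^c$ and $W_e=w_e(0)=m_e+\sigma\xi_e$, with independent standard Gaussians $\xi_e$. Then $c_e=\exp(-W_e)$.

*Step 1: sensitivity to the initialization.* Let $\Pi$ be the orthogonal projection onto $\mathcal C=\{y:\mathbf A(Fy)=0\}$. For a variation $\mathrm dW$, put $y=\mathrm dF/F$. Differentiating $\mathbf AF=\mathbf b$ gives $y\in\mathcal C$. Differentiating (3) and multiplying by $F$ gives
$$-y+Fc\,\mathrm dW\in F\operatorname{range}(\mathbf A^\top)=\mathcal C^\perp .$$
Thus $y=\Pi(Fc\,\mathrm dW)$, and
$$\partial F_e/\partial W_e=c_eF_e^2\,\Pi_{ee}\ge0 .\tag{5}$$

*Step 2: two path sums.* Define
$$X(\pi)=\sum_{e\in\pi}c_eF_e\Pi_{ee},\qquad Y(\pi)=\sum_{e\in\pi}\frac1{c_eF_e}.$$
Given $W$, an edge $e\in E_U$ lies on $\pi$ with probability $F_e/Z$. Hence
$$\mathbb E\,Y(\pi)=M_U/Z .$$
The function $F_e$ is smooth, bounded by $Z$, and nondecreasing in $W_e$. Gaussian integration by parts and (5) give
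$$\mathbb E\,X(\pi)=\frac1Z\sum_{e\in E_U}\mathbb E\frac{\partial F_e}{\partial W_e}=\frac1\sigma\,\mathbb E\sum_{e\in E_U}\frac{F_e}Z\,\xi_e .$$
The terminal law is $R/Z$ for every $W$. Therefore
$$\sum_{e\in E_U}\frac{F_e}Z\,\xi_e\le\sum_x\frac{R(x)}Z\max_{\tau\text{ ending at }x}\ \sum_{e\in\tau\cap E_U}\xi_e .$$
Each maximum is over at most $d^L$ centered Gaussians of variance at most $L$. Its expectation is at most $\sqrt{2L\log(d^L)}$. So
$$\mathbb E\,X(\pi)\le L\sqrt{2\log d}/\sigma .$$

*Step 3: distinct paths force a large sum.* If $\pi\ne\pi'$, then $y=(\mathbf 1_\pi-\mathbf 1_{\pi'})/F$ is a nonzero vector of $\mathcal C$, because the paths have the same endpoints. Thus $\Pi\succeq yy^\top/\|y\|^2$, which implies $\sum_{e\in\pi\cup\pi'}\Pi_{ee}\ge1$. Using $0\le\Pi_{ee}\le1$ and Cauchy–Schwarz,
$$\mathbf 1\{\pi\ne\pi'\}\le\sum_{e\in\pi\cup\pi'}\sqrt{\Pi_{ee}}\le\sqrt{X(\pi)+X(\pi')}\,\sqrt{Y(\pi)+Y(\pi')} .$$
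Once the trajectory is at $v$, whether $v$ is its last state in $U$ depends only on the future. Given $W$ and $v$, the path $\pi$ therefore has the backward law from $v$. So $(W,\pi)$ and $(W,\pi')$ have the same distribution. Taking expectations and applying Cauchy–Schwarz again gives
$$\Pr(\pi\ne\pi')\le2\sqrt{\mathbb E X(\pi)\,\mathbb E Y(\pi)} .$$
Step 2 completes the proof. ∎

**Proof of Theorem 3.** Let $s_j$ be the sampled state in layer $j$. Given the initialization, let $H_j$ be the mean entropy of the backward policy at $s_j$. Then $H(F^c)=\sum_jH_j$ and $0\le H_j\le\log d_j$. We will use the fact that, for any fixed $C_0$,
$$\sum_{i\ge0}\min\big\{\log d,\ (Ld/\sigma)^{C_0}2^{-i/4}\big\}=O(\Delta).\tag{6}$$

*Upper bound.* Let $j\le j^*$ and $U=S_0\cup\dots\cup S_j$. Then
$$M_U\le2\exp(\sigma^2/2)|E_j|\le4\cdot2^{j-j^*}Z .$$
A distribution $q$ on at most $d$ points has entropy
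$$\sum_iq_i\log\frac1{q_i}\le\sum_i\sqrt{q_i(1-q_i)}\le\sqrt{d\Big(1-\sum_iq_i^2\Big)},$$
where we used $\log(1/z)\le(1-z)/\sqrt z$ on $(0,1]$. For the backward policy at $s_j$, the quantity $1-\sum_iq_i^2$ is the probability that $\pi$ and $\pi'$ have different last edges. Jensen's inequality and Theorem 2 give
$$\mathbb E\,H_j\le\sqrt{d\Pr(\pi\ne\pi')}\le(Ld/\sigma)^{C_0}\,2^{-(j^*-j)/4}.$$
Summing with (6), and using $H_j\le\log d_j$ for $j>j^*$, proves the upper bound.

If the average reward is at least one, then $Z\ge|S_L|\ge|E_L|/d$. Hence $L-j^*\le\lceil\log_2d\rceil$, which proves the last assertion.

*Lower bound.* For a constant reward, let $F^\circ_e=Z/|E_j|$ on $E_j$. This flow is valid because degrees are constant within layers. The vector $1/F^\circ$ consists of the increments of a function of depth, so it lies in $\operatorname{range}(\mathbf A^\top)$. Writing $F=F^c$ and using (3),
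$$\sum_e\frac{(F_e-F_e^\circ)^2}{F_eF_e^\circ}=\Big\langle\frac1F-\frac1{F^\circ},F^\circ-F\Big\rangle=\langle c,F^\circ-F\rangle\le\langle c,F^\circ\rangle .$$
The right side has expectation at most $2LZ$. Also $\sum_{E_j}F_eF_e^\circ=Z^2/|E_j|$. Cauchy–Schwarz gives
$$\mathbb E\sum_{e\in E_j}\frac{|F_e-F_e^\circ|}Z\le\sqrt{\frac{2LZ}{|E_j|}} .$$
A distribution $q$ on $d_j$ points falls short of entropy $\log d_j$ by at most $d_j\sum_i(q_i-1/d_j)^2\le d\sum_i|q_i-1/d_j|$. Therefore
$$\log d_j-H_j\le\frac dZ\sum_{e=(u,v)\in E_j}\Big|F_e-\frac{F(v)}{d_j}\Big|\le\frac{2d}Z\sum_{e\in E_j}|F_e-F_e^\circ| .$$
For $j>j^*$ we have $|E_j|\ge2^{j-j^*-1}Z$. Summing with (6) proves the lower bound. ∎

## Appendix C. Proofs for Logarithmic and General Objectives

**Proof of Theorem 4.** Constants $C,\lambda>0$ may change from line to line. They depend on $G,R,\rho$, and the initialization, but not on $K$. Take $K\ge1$ so large that $\exp(K)R\ge1$.

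Write $p_e=P_F(e)$, $q_e=P_B(e)$, $\ell_s=\log(O(s)/I(s))$, $g_s=\rho_s\ell_s$, and $g_{s_0}=0$. For $e=(u,v)$ the dynamics are
$$\dot w_e=g_vq_e-g_up_e,\qquad\frac d{dt}\frac1{F_e}=\frac{g_u}{O(u)}-\frac{g_v}{I(v)} .\tag{7}$$
Call a state *active* if it lies on the greedy tree. Terminal states are active, and every edge incident to an inactive state is off the tree.

*Step 1: a gradient inequality.* For any vector $g$ with $g_{s_0}=0$, put $z_e=g_vq_e-g_up_e$. Summing over the edges into $v$ gives
$$g_v=\sum_{e=(u,v)}p_eg_u+\sum_{e=(u,v)}z_e .$$
The first sum defines an operator of $\ell_1$ norm at most one, whose $L$-th power vanishes on vectors that are zero at $s_0$. Hence $\|g\|_1\le L\|z\|_1$. Also $\|z\|_1\le2\|g\|_1$.

For $N\subseteq S\setminus\{s_0\}$, let $\mathcal L_N=\frac12\sum_{s\in N}\rho_s\ell_s^2$. Applying these bounds to $g\mathbf 1_N$ gives
$$\lambda\sqrt{\mathcal L_N}\le\|\nabla\mathcal L_N\|\le C\sqrt{\mathcal L_N}\qquad\text{everywhere}.$$
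Along a curve $\dot w=-\nabla\mathcal L_N+\xi$, it follows that $\frac d{dt}\sqrt{\mathcal L_N}\le-\lambda\sqrt{\mathcal L_N}+C\|\xi\|$ almost everywhere. Integrating,
$$\int_{t_0}^T\big(\sqrt{\mathcal L_N}+\|\dot w\|\big)\,dt\le C\Big(\sqrt{\mathcal L_N(t_0)}+\int_{t_0}^T\|\xi\|\,dt\Big).\tag{8}$$
Take $N=S\setminus\{s_0\}$ and $\xi=0$. Then training exists for all time, converges to a positive valid flow, and satisfies
$$\int_0^\infty\|g\|\,dt\le CK.\tag{9}$$

*Step 2: off-tree edges stay bounded for a short time.* Let $M=\max\{1,\max_e1/F_e\}$. By (7) and $\log z\le z$,
$$\frac d{dt}\frac1{F_e}\le\frac1{I(u)}+\frac1{O(v)}\le2M,$$
where the first term is omitted if $u=s_0$. Grönwall's inequality gives $F_e\ge\kappa$ on $[0,1]$, for some $\kappa\in(0,1]$ independent of $K$.

Differentiating $\ell_s$ gives
$$\dot\ell_s=-g_s\Big(\sum_{e\text{ out of }s}p_e^2+\sum_{e\text{ into }s}q_e^2\Big)+\sum_{e=(s,v)}p_eq_eg_v+\sum_{e=(u,s)}p_eq_eg_u .$$
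Let $D=\max_s(-\ell_s)_+$. If $D>0$, a maximizing state has $g_s<0$, and all states have $g\ge-D$. The coefficients in each of the last two sums add up to at most one. So the upper right derivative of $D$ is at most $2D$. Since $D(0)$ is bounded uniformly in $K$, we get $\ell_s\ge-C$ on $[0,1]$.

It follows that $-C/\kappa\le g_u/O(u)\le1/\kappa$ on $[0,1]$. If $e\ne e(v)$ enters $v$, the terms containing $g_v$ cancel in (7), and
$$\frac1{F_e(t)}-\frac1{F_{e(v)}(t)}\ge c_e-c_{e(v)}-Ct .$$
The initial gaps $c_e-c_{e(v)}$ are positive. Hence there is $t_0\in(0,1]$, independent of $K$, such that all these edges satisfy $F_e\le C$ on $[0,t_0]$.

The remaining off-tree edges are the edges $e(v)$ with $v$ inactive. For these, $F_{e(v)}\le I(v)\le C\,O(v)$, and every edge leaving $v$ is off the tree. Induction in reverse topological order gives a constant $B_0$ such that
$$\kappa\le F_e\le B_0\qquad\text{on }[0,t_0]\text{ for all off-tree }e.\tag{10}$$

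*Step 3: tree edges grow.* For an active $v\ne s_0$, put $y_v=\log(F_{e(v)}/\kappa)$. If $v$ is not terminal, fix one child $v^+$ of $v$ in the tree. If $v$ is terminal, read $y_{v^+}$ as $K$. Let $j(v)\le L-1$ be the number of steps $v\to v^+\to\cdots$ needed to reach a terminal state.

Suppose that at some time all $y_v\ge0$ and all off-tree flows are at most $B$. For $e=e(v)=(u,v)$, there are constants $C_B,\lambda_B>0$, depending also on $B$, such that
$$\ell_v\ge y_{v^+}-y_v-C_B,\qquad\lambda_B\le\rho_vq_e\le1 .$$
If $u\neq s_0$, then $I(u)\ge\kappa$, so $\ell_u\le\log(1/p_e)+y_v$. In all cases $g_up_e\le1+y_v$. After increasing $C_B$, (7) gives
$$\dot y_v\ge\lambda_By_{v^+}-2y_v-C_B .\tag{11}$$
This applies on $[0,t_0]$ with $B=B_0$. Integrating, and inducting on $j(v)$, gives $y_v(t)\ge\lambda Kt^{j(v)+1}-C$ there. Hence $y_v(t_0)\ge\lambda_0K$ for some $\lambda_0>0$ and all large $K$.

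*Step 4: the separation persists.* Fix $B>B_0$, to be chosen below. Let $T\le\infty$ be the first time an off-tree flow reaches $B$. Put
$$\varepsilon=\min\{1,\lambda_0/2,\lambda_B/4\},\qquad h_v=\varepsilon^{j(v)+1}K .$$
At time $t_0$ we have $y_v>h_v$ for all $v$. At a first time in $[t_0,T)$ when some $y_v=h_v$, we would have $y_{v^+}\ge h_v/\varepsilon$. Then (11) gives $\dot y_v\ge2h_v-C_B>0$ for large $K$, a contradiction. So on $[t_0,T)$, every active state other than $s_0$ has inflow and outflow at least $\lambda\exp(\varepsilon^LK)$.

Let $N$ be the set of inactive states. The loss $\mathcal L_N$ depends only on off-tree coordinates. These coordinates obey $\dot w=-\nabla\mathcal L_N+\xi$, where $\xi$ collects the terms of (7) that come from active endpoints. By the preceding bound and (9),
$$\int_{t_0}^T\|\xi\|\,dt\le CBK\exp(-\varepsilon^LK)\le1$$
for large $K$. By (10), $\mathcal L_N(t_0)\le C$. So (8) shows that the off-tree coordinates move by at most a constant $C_*$ on $[t_0,T)$, where $C_*$ depends on neither $B$ nor $K$.

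Choose $B=2B_0\exp(C_*)$, and then $K_0$ large enough for all the estimates above. Off-tree flows stay at most $B/2$ on $[0,T)$, so $T=\infty$. In the limit, the probability of using an off-tree edge is at most $|E|B/(\exp(K)Z)$. ∎

For Theorem 5 we need a quantitative version of the classical fact that generic transportation problems have solutions supported on forests. It must hold for all potentials at once.

**Lemma 1 (Sparsity of Heavy Edges).** *Let $G$ be expanding, with the initialization of Theorem 3. Fix a layer $j$ and $\delta\in(0,1)$. Suppose $\Gamma=\sigma Z/(8d^2|E_j|)>1$, and put*
$$k=1+\Big\lceil\frac{\log(40d|E_j|/\delta)}{\log\Gamma}\Big\rceil .$$
*With probability at least $1-\delta$, every valid $F$ that is a limit of positive vectors of the form (1) satisfies*
$$\sum_{e\in E_j:\,F_e>0}\frac{F_e}Z\log\frac1{\max\{P_F(e),P_B(e)\}}\le\log(5k).$$

**Proof.** View $E_j$ as a bipartite graph, which has at most $2|E_j|$ vertices. Put $\gamma=d|E_j|/Z$. Given potentials, call $e=(u,v)$ *tight* if $|c_e+\alpha_u+\beta_v|\le\gamma$. We first show that, with probability at least $1-\delta$:

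> (∗) For all potentials and all $m\ge1$, no $m$ vertices span $km$ tight edges.

A set of $m$ vertices spans at most $md$ edges. Since $k\ge2$, the number of ways to choose the vertices and $km$ of their edges is at most
$$(2|E_j|)^m\binom{md}{km}\le(2|E_j|)^m(2d)^{km}.$$
Fix one choice. Take a spanning forest of the chosen edges and condition on its costs $c_e$.

Suppose some potentials make all the chosen edges tight, and round them to the nearest multiples of $\gamma$. The rounded potentials satisfy $|c_e+\hat\alpha_u+\hat\beta_v|\le2\gamma$ on those edges. On each forest edge, $\hat\alpha_u+\hat\beta_v$ has at most five possible values. These values determine $\hat\alpha_u+\hat\beta_v$ on every other chosen edge, by an alternating sum along the forest.

Thus, for one of at most $5^m$ assignments, at least $(k-1)m$ independent costs lie in prescribed intervals of length $4\gamma$. The lognormal density of $c_e$ is at most $\exp(\sigma^2/2)/(\sigma\sqrt{2\pi})\le1/\sigma$. Each interval therefore has probability at most $4\gamma/\sigma=1/(2d\Gamma)$. The probability that (∗) fails is at most
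$$\sum_{m\ge1}\big(20d|E_j|\,\Gamma^{1-k}\big)^m\le\sum_{m\ge1}(\delta/2)^m\le\delta .$$

Now assume (∗), and call $e\in E_j$ *heavy* if $F_e>1/\gamma$. All heavy edges are tight for the potentials of a sufficiently close approximation to $F$. Apply (∗) to the vertex sets $\{s:F(s)>h\}$ and integrate over $h>0$. Each side of the bipartite graph carries total flow $Z$, so
$$\sum_{e=(u,v)\text{ heavy}}\min\{F(u),F(v)\}\le2kZ .$$
Draw $e\in E_j$ with probability $F_e/Z$, and put
$$Y=\frac{\min\{F(u),F(v)\}}{F_e}=\frac1{\max\{P_F(e),P_B(e)\}} .$$
We have shown that $\mathbb E[Y;\,e\text{ heavy}]\le2k$. Moreover $\mathbb EY\le d$, and $\Pr(e\text{ not heavy})\le|E_j|/(\gamma Z)=1/d$. Cauchy–Schwarz on each event gives $\mathbb E\sqrt Y\le\sqrt{2k}+1$. By Jensen's inequality,
$$\mathbb E\log Y\le2\log(\sqrt{2k}+1)\le\log(5k).\qquad∎$$

**Proof of Theorem 5.** Constants depend only on $a$. Take $d=L$ and $\nu=(n-L)/L\ge2$. Then
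$$|E_{j+1}|\ge\nu|E_j|,\qquad Z\ge|E_L|/L,\qquad\log|E_L|\le CL\log\nu .$$
In layer $j=L-i$, the parameter of Lemma 1 satisfies $\Gamma\ge\sigma\nu^i/(8L^3)$. This is at least $\nu^{i/2}$ for $i\ge i_0=\lceil C\log L\rceil$. Apply the lemma to these layers with $\delta=L^{-2}$, which gives $k\le CL/i$. The resulting event has probability at least $1-1/L$ and depends only on the initialization. By Proposition 1, it covers every limit point in the theorem.

Fix such a limit point $F$ and sample a trajectory $(e_1,\dots,e_L)$ from it. Put $X_j=-\log P_F(e_j)$ and $X_j'=-\log P_B(e_j)$. Each of the last $i_0$ layers has $\mathbb EX_j'\le\log L$. Therefore
$$\sum_j\mathbb E\min\{X_j,X_j'\}\le i_0\log L+\sum_{i=1}^L\log\frac{CL}i\le CL .\tag{12}$$

Out-degrees are at most $n$, so $\Pr(X_j>\log n+h)\le\exp(-h)$. Hence $\mathbb E(X_j-\log n)_+\le1$. In the same way, $\mathbb E(X_j'-\log L)_+\le1$.

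Apply $y+y'\le1+\min\{y,y'\}$, valid on $[0,1]^2$, to $y=\min\{1,X_j/\log n\}$ and $y'=\min\{1,X_j'/\log L\}$. Summing over $j$ and using (12) and $n\ge L$,
$$\frac{\sum_j\mathbb EX_j}{\log n}+\frac{\sum_j\mathbb EX_j'}{\log L}\le L+\frac{CL}{\log L}.$$
The second numerator is $H(F)$. The first is $H(F)$ plus the entropy of the terminal state. That entropy is at least $\log(Z/\max R)\ge L\log(n/L)-aL$. Substituting,
$$H(F)\Big(\frac1{\log n}+\frac1{\log L}\Big)\le\frac{L\log L}{\log n}+\frac{CL}{\log L},$$
which rearranges to the claim. ∎

## Appendix D. Proofs for Separate Policies

**Proof of Theorem 6.** Let $P^*$ be the trajectory law of $F^*$, and put
$$f(\theta)=\mathrm{KL}(P^*\|P_\theta),\qquad h(\phi)=\mathrm{KL}(P^*\|Q_\phi).$$
Up to constants, both are positively weighted sums of softmax cross-entropies with positive targets. All dynamics below preserve the sum of the logits in each softmax, so we restrict to the corresponding affine spaces. There $f$ and $h$ have compact sublevel sets and positive definite Hessians. Their minimizers $\theta^*,\phi^*$ satisfy $P_{\theta^*}=Q_{\phi^*}=P^*$. The scores $\nabla\log P_\theta$ and $\nabla\log Q_\phi$ are bounded.

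These properties and the loss are preserved by exchanging $(\theta,P)$ with $(\phi,Q)$ and negating $\zeta$. So we may assume $\zeta(0)=K>0$.

*Step 1: an auxiliary curve.* For $\kappa>0$, put $m=(1+\kappa)P_\theta-\kappa P^*$. In an auxiliary time $s$, starting from the given logits, solve
$$\theta'=-\kappa\nabla f(\theta),\qquad\phi'=\sum_\tau m(\tau)\nabla\log Q_\phi(\tau),\qquad\zeta=K-s .$$
Since $f$ decreases, $P^*/P_\theta$ is bounded independently of $\kappa$. Fix $\kappa$ so small that $m$ is a positive probability distribution with $|\log(m/P_\theta)|\le\epsilon/2$ for all $s$. The score of $P_\theta$ has mean zero under $P_\theta$, so the three equations say that
$$(\zeta,\theta,\phi)'=-\sum_\tau m(\tau)\nabla\delta(\tau).\tag{13}$$

Strong convexity on compact sets gives $\theta\to\theta^*$ exponentially fast. Hence $\phi'=-\nabla h(\phi)+\xi(s)$ with $\xi$ decaying exponentially. Convexity gives $\frac d{ds}\|\phi-\phi^*\|\le\|\xi\|$ almost everywhere, so $\phi$ stays in a ball. Strong convexity on that ball improves the bound to $-\lambda\|\phi-\phi^*\|+\|\xi\|$ for some $\lambda>0$. Thus $\phi\to\phi^*$.

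Consequently $D(s)=\max_\tau|\log(P_\theta(\tau)/Q_\phi(\tau))|$ is bounded, tends to zero, and does not depend on $K$.

*Step 2: the curve is a TB trajectory.* Fix a small $\omega>0$ and restrict to $0\le s\le K-\omega$. Splitting this interval at $K/2$ shows that
$$\sup_{0\le s\le K-\omega}\frac{D(s)}{K-s}\longrightarrow0\qquad(K\to\infty).$$
So $\delta(\tau)/\zeta\to1$ uniformly on the interval, and all residuals are positive for large $K$. Define
$$N=\sum_\tau\frac{m(\tau)}{\delta(\tau)},\qquad\mu(\tau)=\frac{m(\tau)}{N\delta(\tau)},\qquad t=\int_0^sN .$$
In the time $t$, equation (13) is exactly TB gradient flow with sampling distribution $\mu$. Since $N\delta(\tau)\to1$ uniformly, $|\log(\mu/P_\theta)|\le\epsilon$ for large $K$. At $s=K-\omega$, and for large $K$, the parameters lie within $2\omega$ of $(0,\theta^*,\phi^*)$.

*Step 3: convergence.* From then on take $\mu=P^*$. The resulting loss $\mathcal L\ge0$ is real analytic and vanishes at $(0,\theta^*,\phi^*)$. Łojasiewicz's inequality [22] gives a neighborhood of this point, $\lambda>0$, and $\vartheta\in(0,1)$ such that $\|\nabla\mathcal L\|\ge\lambda\mathcal L^\vartheta$ on the neighborhood.

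While it remains there, a gradient trajectory with initial loss $\mathcal L_0$ has length at most $\mathcal L_0^{1-\vartheta}/(\lambda(1-\vartheta))$. This bound tends to zero with $\omega$. For small $\omega$, the trajectory therefore stays arbitrarily close to $(0,\theta^*,\phi^*)$ and converges. Its limit is a critical point, so it has zero loss by the same inequality.

Choose $\omega$ first and then $K$. By continuity, the limiting flow is within $\epsilon$ of $F^*$, and $|\log(P^*/P_\theta)|\le\epsilon$ throughout the last phase. ∎
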